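# Modelling Rare Events in Smooth, Norm-Bounded Networks of Fixed Depth by a Few Neurons and Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of a wide neural network must be modelled exactly in order to predict its rare behaviour? We consider networks of fixed depth with Gaussian inputs, activation functions with bounded first and second derivatives, and arbitrary weights of bounded operator norm. We show that the distribution of any bounded $k$-dimensional linear read-out is approximated by a model that keeps a width-independent number of neurons and replaces the rest by linear connections and Gaussian noise.

Suppose also that the covariance of the activations is bounded below, as it is when every neuron carries noise of fixed variance. Then $\mathrm{poly}(k,\log(1/p),1/\varepsilon)$ neurons give relative error $\varepsilon$ on every event of probability at least $p$, for the read-out observed with Gaussian noise of fixed variance. If the activation functions are moreover analytic with bounded derivative on a strip, this model can be learned without sampling in quasi-polynomial time.

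## 1 Introduction

An activation model is a simple probabilistic description of the internal state of a neural network. One reason to want such a model is to reason about events too rare to appear in a sample.

Christiano, Matolcsi and Robinson [3] proposed to build one layer by layer, describing each layer by a variational auto-encoder (VAE) with independent features and Gaussian noise. They computed its loss without sampling when each transition is non-linear in a single direction:

$$y\mapsto Ay+w\,\psi(\langle Ay,u\rangle). \tag{1}$$

They also listed obstacles to going further, among them these four:

- Activations need not be sums of independent features.
- A dense layer takes as many steps (1) as it has neurons.
- Bounds on cross-entropy do not chain across layers.
- Cross-entropy overlooks rare events.

They singled out the last as a main open question, and asked for models that concentrate on the parts of a network relevant to the question being decided. We ask whether those parts are small: given a read-out of a dense network, how many steps (1) are needed to model it, including its tails?

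For smooth networks of fixed depth and bounded operator norm, we prove that the answer does not depend on the width. If the covariance of the activations is bounded below, it is polylogarithmic in the rarity of the events. The steps are neurons of the original network, and their joint behaviour with the read-out is preserved. The weights need not be random, incoherent, sparse or of low rank.

The main idea is to undo the average Jacobian of the network. This produces one feature per neuron. These features are dependent, but we show that they obey a central limit theorem like that for independent variables.

Replacing neurons by a linear map and Gaussian noise is known as *Gaussian equivalence*. It was proved for one layer with weakly correlated or random weights in [5, 7]. Gorini et al. [6] describe the limiting behaviour of polynomial iterations with delocalized deterministic matrices. Among sample-free methods, moment matching [8] fits a Gaussian to each layer, and Wu et al. [14] prove additive error bounds for random weights and polynomial activations.

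The closest worst-case result that we know is that of De and Servedio [4]. They approximate a low-degree polynomial by a function of boundedly many nearly Gaussian polynomials. Their error is additive and their components are not neurons. To our knowledge, no earlier Gaussian equivalence theorem covers deep networks with arbitrary norm-bounded weights.

Several ideas in the proof are borrowed. Separating large from small coefficients is standard for threshold functions [12]. That a small Hessian implies near-Gaussianity is due to Chatterjee [2], and we use the interpolation method of [10]. Subtracting the average response is a matrix-valued version of the Onsager correction in message passing [1].

## 2 Method

We define the networks, the models, the distance used to compare them, and the features.

### 2.1 Problem scenario

A network has $N$ neurons, divided into layers $1,\dots,L$. Its activations $x\in\mathbb R^N$ and pre-activations $h\in\mathbb R^N$ satisfy

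$$x=\psi(h)+\sigma\odot g,\qquad h=Wx+b,\qquad g\sim\mathcal N(0,I_N). \tag{2}$$

Here $\odot$ is the entrywise product, $\psi$ applies a function $\psi_j$ to coordinate $j$, and $W_{ij}=0$ unless $j$ is in an earlier layer than $i$.

An input is a neuron with $\psi_j=0$ and $\sigma_j=1$. A deterministic network has $\sigma_j=0$ at all other neurons. Skip connections are allowed, and independent non-Gaussian input features can be produced by an extra layer.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix.

**Definition 2.1.** For $\Lambda\ge1$, the network is *$\Lambda$-bounded* if each $\psi_j$ is twice continuously differentiable and

$$\|W\|,\ |\psi_j'|,\ |\psi_j''|,\ |\sigma_j|\ \le\ \Lambda .$$

For $\kappa>0$, it is *$\kappa$-non-degenerate* if $\operatorname{Cov}(x)\succeq\kappa I$.

For a multi-layer perceptron, $\|W\|$ is the largest operator norm of a layer, so dense layers of full rank are allowed. Tanh, sigmoid, softplus, SiLU and GELU are admissible, but ReLU is not.

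All networks below are $\Lambda$-bounded. The letter $C$ denotes constants depending only on $L$ and $\Lambda$, and on $\kappa$ when non-degeneracy is assumed.

#### 2.1.1 The model architecture

Fix a read-out $T=Vx\in\mathbb R^k$.

**Definition 2.2.** A *reduced model* on a set $S$ of neurons has the form

$$\tilde x=\psi_S(\tilde W\tilde x+G)+\sigma_S\odot\tilde g,\qquad \tilde T=\tilde V\tilde x+G' .$$

Here $\tilde W\in\mathbb R^{S\times S}$ respects the original layers, $\tilde g$ is standard Gaussian, and $(G,G')$ is a Gaussian vector of any mean and covariance, independent of $\tilde g$.

A reduced model consists of exactly $|S|$ steps (1), applied to the Gaussian vector

$$y=\big(G+\tilde W(\sigma_S\odot\tilde g),\ G'+\tilde V(\sigma_S\odot\tilde g)\big).$$

For each $j\in S$ in order of layer, replace $y$ by $y+w_j\psi_j(y_j)$, where $w_j$ stacks the $j$th columns of $\tilde W$ and $\tilde V$. At the end, the last $k$ coordinates are $\tilde T$.

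### 2.2 A distance that sees rare events

For random vectors $X,X'$ with finite exponential moments, define

$$\Delta_\theta(X,X')=\sup_{f\ \theta\text{-Lipschitz}}\left|\log\mathbb E e^{f(X)}-\log\mathbb E e^{f(X')}\right| .$$

This satisfies the triangle inequality. It also passes through layers. If $F(\cdot,\omega)$ is $K$-Lipschitz for each value of an independent variable $\omega$, then conditioning on $\omega$ gives

$$\Delta_\theta\big(F(X,\omega),F(X',\omega)\big)\le\Delta_{K\theta}(X,X'). \tag{3}$$

**Lemma 2.3.** Suppose $\Delta_\theta(X,X')\le\varepsilon$. Let $\mathcal E$ be a Borel set and let $\rho>0$.

1. We have $\mathbb P(X\in\mathcal E)\le e^\varepsilon\big(\mathbb P(\operatorname{dist}(X',\mathcal E)\le\rho)+e^{-\theta\rho}\big)$.
2. If $0<p\le\frac12$, $\theta\ge\rho^{-1}\sqrt{2\log(1/p)}$, and $\zeta$ is an independent standard Gaussian vector, then

$$e^{-\varepsilon}\le\frac{\mathbb P(X+\rho\zeta\in\mathcal E)+p}{\mathbb P(X'+\rho\zeta\in\mathcal E)+p}\le e^{\varepsilon}. \tag{4}$$

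*Proof.* For the first claim take $f=-\theta\operatorname{dist}(\cdot,\mathcal E)$.

For the second, assume that $\mathcal E$ has positive measure and let $P(y)=\mathbb P(y+\rho\zeta\in\mathcal E)$. Then $\rho\nabla\log P(y)$ is the conditional mean $m$ of $\zeta$ on this event. Jensen's inequality gives $P(y)e^{\|m\|^2}\le\mathbb Ee^{\langle m,\zeta\rangle}=e^{\|m\|^2/2}$. Hence

$$\rho\,\|\nabla\log(P+p)\|\le\frac{P}{P+p}\sqrt{2\log(1/P)}\le\sqrt{2\log(1/p)},$$

where for $P<p$ we use that $t\sqrt{\log(1/t)}$ increases on $(0,\frac12]$. Take $f=\log(P+p)$. □

### 2.3 Relation to the cross-entropy

The distance also controls the objective of [3], since cross-entropy exceeds its minimum by the KL divergence.

**Lemma 2.4.** In the setting of (4), suppose that $X\in\mathbb R^k$, that $\varepsilon,\rho\in(0,1]$, and that $\mathbb Ee^{\pm(X_a-\mathbb EX_a)}\le B$ for every coordinate $a$. Then

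$$D_{KL}(X+\rho\zeta\,\|\,X'+\rho\zeta)\le2\varepsilon+O(Bk\sqrt p/\rho^2).$$

*Proof.* Translate so that $\mathbb EX=0$. Since $\theta\ge1$, we have $\mathbb Ee^{\pm X'_a}\le eB$.

By Jensen's inequality, the log-ratio of the two densities at $y$ is at most $(\|y\|^2+\mathbb E\|X'\|^2)/\rho^2$. This bound has $L^2$ norm $O(Bk/\rho^2)$ at $y=X+\rho\zeta$. Applying (4) to the set where the log-ratio exceeds $2\varepsilon$ shows that this set has probability at most $e^\varepsilon p$. Cauchy–Schwarz finishes the proof. □

### 2.4 Features in place of independent latents

Let $D=\operatorname{diag}(\psi'(h))$ and define

$$J=(I-DW)^{-1}=\sum_{r<L}(DW)^r,\qquad \bar J=\mathbb EJ .$$

The entry $J_{ij}$ is the response of neuron $i$ to a small amount added to neuron $j$. Writing $\partial$ for the Jacobian with respect to $g$, we have $\partial x=J\operatorname{diag}(\sigma)$.

Both $J$ and $\bar J$ are block lower triangular with identity blocks on the diagonal. So $J$, $\bar J$, $\bar J^{-1}$, $\partial x$ and $\partial h$ all have norm at most $C$.

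**Definition 2.5.** The *features* of the network, and their covariance, are

$$\xi=\bar J^{-1}(x-\mathbb Ex),\qquad \Sigma=\operatorname{Cov}(\xi).$$

This is a linear auto-encoder whose decoder is $\bar J$. We will use three observations.

a) The Gaussian Poincaré inequality gives $\|\Sigma\|\le C$. In a non-degenerate network, also $\Sigma\succeq I/C$.

b) Projecting onto linear functions of $g$ gives $\operatorname{Cov}(x)\succeq\bar J\operatorname{diag}(\sigma)^2\bar J^{\mathsf T}$. So the network is non-degenerate whenever all $|\sigma_j|$ are bounded below.

c) Call a set $A$ of neurons *initial* if it consists of all layers below some $l$ together with part of layer $l$. The rows of $J$, $\bar J$ and $\bar J^{-1}$ indexed by $A$ are supported on $A$. Hence $\xi_A$ and $x_A$ are affine functions of each other. We write $P_A$ for the coordinate projection onto $A$.

## 3 Analytic Construction

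Our main result is the following.

**Theorem 3.1.** Consider a $\Lambda$-bounded network with $L$ layers and a read-out $T=Vx\in\mathbb R^k$ with $\|V\|\le1$. Let $\theta\ge1$ and $0<\varepsilon\le1$, and put $Q=2k\theta/\varepsilon$. There is a reduced model on a set $S$ such that

$$\Delta_\theta\big((T,Ux_S),\,(\tilde T,U\tilde x)\big)\le\varepsilon\quad\text{for every }U\in\mathbb R^{k\times S}\text{ with }\|U\|\le1, \tag{5}$$

and the following hold.

1. $|S|$ is bounded in terms of $L,\Lambda,k,\theta,\varepsilon$ alone.
2. If the network is $\kappa$-non-degenerate, then $|S|\le Q^C$ and $\|\tilde W\|,\|\tilde V\|\le C$.
3. In case 2, such a model can be computed in time polynomial in $N$ and $Q$, given the network and estimates of $\mathbb Ex$, $\operatorname{Cov}(x)$ and $\bar J$ with error at most $Q^{-C}$ in norm.
4. In case 2, suppose each $\psi_j$ extends holomorphically to $|\operatorname{Im}z|\le1/\Lambda$, with $|\psi_j'|\le\Lambda$ there. Then such a model can be computed deterministically, without sampling, in time $\exp(C\log^C(2NQ))$.

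Time counts operations on real numbers and evaluations of $\psi_j$ and $\psi_j'$.

**Remark 3.2.** Combine part 2 with (4), replacing $p$ by $\varepsilon p$. Then

$$|S|\le\left(\frac{2k\log(1/p)}{\rho\,\varepsilon}\right)^{C}$$

neurons give relative error $O(\varepsilon)$, simultaneously for all events about $T+\rho\zeta$ of probability at least $p$, when $\rho\le1$ and $p\le\frac12$.

The three statistics in part 3 are needed only to a precision that is inverse polynomial in $\log(1/p)$. If sampling is allowed, Chebyshev's inequality shows that $\mathrm{poly}(N,Q)$ ordinary samples suffice, even when none of them lies in the event of interest.

The matrix $U$ in (5) may be chosen after the model is built. So the retained neurons have the right joint behaviour with the read-out under every $k$-dimensional linear probe.

We first collect some Gaussian facts and then prove four lemmas. For a random vector $y$ and a random matrix $X$, let

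$$\|y\|_{4,q}=\big\|\,\|y\|_4\big\|_{L^q},\qquad \|X\|_{\mathsf S,q}=\big\|\,\|X\|_{\mathsf S}\big\|_{L^q},\qquad \|X\|_{\mathsf S}=\big(\operatorname{tr}\,(XX^{\mathsf T})^2\big)^{1/4}.$$

The Schatten norm satisfies $\|AXB\|_{\mathsf S}\le\|A\|\|X\|_{\mathsf S}\|B\|$ and $\|\operatorname{diag}(y)\|_{\mathsf S}=\|y\|_4$.

**Fact 3.3.** The following hold for functions of a standard Gaussian vector $g$. Here $g'$ is an independent copy of $g$.

1. For a Lipschitz vector $y$, a fixed matrix $B$ and $q\ge4$,
$$\|B(y-\mathbb Ey)\|_{4,q}\le C\sqrt q\,\|B\|\,\|\partial y\|_{\mathsf S,q}. \tag{6}$$
2. If $f$ is $K$-Lipschitz and $q=4+K^2$, then for any random variable $R$,
$$\mathbb E[e^f|R|]\le2\,\mathbb E[e^f]\,\|R\|_{L^q}. \tag{7}$$
3. For a centred Lipschitz $Y$, put $\eta(g)=\int_0^1\mathbb E_{g'}\nabla Y(sg+\sqrt{1-s^2}\,g')\,ds$. For every continuously differentiable $F$ with $F,\nabla F\in L^2$,
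$$\mathbb E[YF]=\mathbb E\langle\eta,\nabla F\rangle. \tag{8}$$

*Proof.* Pisier's inequality [11] states that $\mathbb E\Phi(y-\mathbb Ey)\le\mathbb E\Phi(\frac\pi2\,\partial y(g)\,g')$ for convex $\Phi$. For a fixed matrix $X$,

$$\mathbb E\|Xg'\|_4^4=3\sum_i(XX^{\mathsf T})_{ii}^2\le3\|X\|_{\mathsf S}^4 .$$

The function $g'\mapsto\|Xg'\|_4$ is $\|X\|_{\mathsf S}$-Lipschitz, so by Gaussian concentration its $L^q$ norm is at most $C\sqrt q\|X\|_{\mathsf S}$. Applying this with $X=B\,\partial y$ gives (6).

Herbst's argument [9, Section 5.1] gives $\frac{d}{dt}\big(t^{-1}\log\mathbb Ee^{tf}\big)\le K^2/2$. Thus $\|e^f\|_{L^{q/(q-1)}}\le e^{1/2}\mathbb Ee^f$, and (7) follows from Hölder's inequality.

Equation (8) is Gaussian integration by parts [10, Section 2.9]. □

The next two lemmas concern a combination of features

$$Y=\langle c,\xi\rangle=\langle v,x-\mathbb Ex\rangle,\qquad v=\bar J^{-\mathsf T}c .$$

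Its backpropagated gradient is $u=J^{\mathsf T}v$. The features were chosen so that $\mathbb Eu=c$. The first lemma says that if this average gradient has no large entries, then the Hessian of $Y$ is small.

**Lemma 3.4** (Backward pass)**.** For $q\ge4$,

$$\|\partial u\|_{\mathsf S,q}+\|\nabla^2Y\|_{\mathsf S,q}\le Cq^{L/2}\|c\|_4 .$$

*Proof.* Differentiating $u=v+W^{\mathsf T}Du$ gives

$$\partial u=(WJ)^{\mathsf T}\operatorname{diag}\big(\psi''(h)\odot u\big)\,\partial h .$$

The matrix $(WJ)^{\mathsf T}$ is strictly block upper triangular. Using subscripts for layers, we therefore have $\|\partial u_l\|_{\mathsf S}\le C\|u_{>l}\|_4$ at every point. By (6),

$$\|u_l\|_{4,q}\le\|c\|_4+C\sqrt q\,\|u_{>l}\|_{4,q}.$$

Induction downwards from $l=L$ bounds $\|u\|_{4,q}$, and hence $\|\partial u\|_{\mathsf S,q}$, by $Cq^{L/2}\|c\|_4$. Finally, $\nabla^2Y=\operatorname{diag}(\sigma)\,\partial u$. □

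The second lemma is the central one. It says that $Y$ interacts with the network almost as a Gaussian variable would if it were added directly to the neurons.

**Lemma 3.5** (Forward pass)**.** Let $\eta$ be the vector field associated with $Y$ in (8). Then

$$\partial x\,\eta=J\Sigma c+r,$$

where, for every fixed vector $w$ and every $q\ge4$,

$$\|\langle w,r\rangle\|_{L^q}\le Cq^L\|w\|\,\|c\|_4 .$$

Moreover,

$$\|\Sigma c\|_4\le C\|c\|_4 . \tag{9}$$

*Proof.* Define a random vector $r$ and a deterministic vector $e$ by

$$e=\mathbb E[DWr+\sigma\odot\eta],\qquad r=DWr+\sigma\odot\eta-e .$$

This is a recursion over layers, since layer $l$ of $Wr$ involves only earlier layers of $r$. By construction $\mathbb Er=0$ and $(I-DW)r=\sigma\odot\eta-e$. Multiplying by $J$ gives

$$\partial x\,\eta=Je+r .$$

By (8), the expectation of the left side is $\operatorname{Cov}(x,Y)=\bar J\Sigma c$. The expectation of the right side is $\bar Je$. Hence $e=\Sigma c$.

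Differentiating the recursion gives

$$\partial r=DW\,\partial r+\operatorname{diag}\big(\psi''(h)\odot Wr\big)\,\partial h+\operatorname{diag}(\sigma)\,\partial\eta .$$

Since $r$ is centred, (6) gives $\|(Wr)_l\|_{4,q}\le C\sqrt q\,\|\partial r_{<l}\|_{\mathsf S,q}$. The formula for $\eta$ and Jensen's inequality give $\|\partial\eta\|_{\mathsf S,q}\le\|\nabla^2Y\|_{\mathsf S,q}$. Using Lemma 3.4, we obtain

$$\|\partial r_l\|_{\mathsf S,q}\le C\sqrt q\,\|\partial r_{<l}\|_{\mathsf S,q}+Cq^{L/2}\|c\|_4 .$$

Induction upwards gives $\|\partial r\|_{\mathsf S,q}\le Cq^{L-1/2}\|c\|_4$. Applying (6) with $B=w^{\mathsf T}$ gives the bound on $\langle w,r\rangle$.

Finally, $\mathbb E\eta=\mathbb E\nabla Y=\sigma\odot c$. Therefore

$$\|e\|_4\le\Lambda\|Wr\|_{4,4}+\Lambda^2\|c\|_4\le C\|c\|_4 . \qquad\square$$

We can now show that a combination of features with small coefficients is nearly Gaussian. It is also nearly independent of the read-outs of any initial set with which it is nearly uncorrelated.

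**Lemma 3.6** (Decoupling)**.** Let $A$ be initial, $M,\theta\ge1$ and $0<\delta\le1$. Let $Y=H\xi$, where $\|H\|\le M$ and every row $c$ of $H$ satisfies

$$\|P_A\Sigma c\|\le\delta/M,\qquad \|c\|_4\le\delta\,(\theta M)^{-2L-1}. \tag{10}$$

Let $Z$ be an affine function of $x_A$ whose matrix has norm at most $2M$. Let $G\sim\mathcal N(0,\operatorname{Cov}Y)$ be independent of $x$. If $(Y,Z)$ has dimension $d$, then

$$\Delta_\theta\big((Y,Z),(G,Z)\big)\le Cd^2\theta^2\sqrt\delta .$$

*Proof.* Let $f$ be $\theta$-Lipschitz. Convolve it with a Gaussian of covariance $\delta I$, which changes it by at most $\theta\sqrt{d\delta}$. The exponential $\varphi$ of the smoothed function satisfies

$$|\partial_a\partial_b\varphi|\le2\theta^2\delta^{-1/2}\varphi .$$

Attach $c_a,v_a,u_a,\eta_a,r_a$ to the coordinate $Y_a$ as above. Put

$$X_t=(Y\cos t+G\sin t,\ Z),\qquad m(t)=\mathbb E\varphi(X_t),\qquad 0\le t\le\pi/2 .$$

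Differentiate in $t$. Apply (8) to each $Y_a$ and ordinary Gaussian integration by parts to $G$. This gives

$$m'(t)=-\sin t\cos t\sum_{a,b}\mathbb E\big[\partial_{y_a}\partial_{y_b}\varphi(X_t)\,R_{ab}\big]-\sin t\sum_{a,b}\mathbb E\big[\partial_{y_a}\partial_{z_b}\varphi(X_t)\,R'_{ab}\big], \tag{11}$$

where

$$R_{ab}=\langle\eta_a,\nabla Y_b\rangle-\operatorname{Cov}(Y_a,Y_b),\qquad R'_{ab}=\langle\eta_a,\nabla Z_b\rangle .$$

The variable $\log\varphi(X_t)$ is a $K$-Lipschitz function of a standard Gaussian vector, with $K=C\theta M$. Take $q=4+K^2$. Then (10) gives $Mq^L\|c_a\|_4\le C\delta$.

**First term of (11).** By Lemma 3.5,

$$R_{ab}=\langle u_b-c_b,\Sigma c_a\rangle+\langle v_b,r_a\rangle .$$

The fixed vectors $\Sigma c_a$ and $v_b$ have norm at most $CM$. We bound the first summand by (6) and Lemma 3.4, and the second by Lemma 3.5. This gives $\|R_{ab}\|_{L^q}\le C\delta$.

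**Second term of (11).** Let $w_b$ be the coefficient vector of $Z_b$. Both $w_b$ and $J^{\mathsf T}w_b$ are supported on $A$, so

$$R'_{ab}=\langle J^{\mathsf T}w_b,P_A\Sigma c_a\rangle+\langle w_b,r_a\rangle .$$

By (10) and Lemma 3.5, $\|R'_{ab}\|_{L^q}\le C\delta$.

Now (7) gives $|m'(t)|\le Cd^2\theta^2\sqrt\delta\;m(t)$. Integrate $m'/m$ and add the smoothing error. □

In particular, take $A$ empty and let $c$ be a unit vector with $\|c\|_4\le\theta^{-2L-1}$. Then $\langle c,\xi\rangle$ is within $C\theta^{L+3}\|c\|_4^{1/2}$ of a Gaussian in $\Delta_\theta$. This is the central limit theorem for the features, and it does not need non-degeneracy.

It remains to arrange both conditions in (10) at once. Removing the large coefficients gives the second. Regression on $\xi_A$ gives the first, but could create new large coefficients. We control these with (9).

**Lemma 3.7** (Removing a layer)**.** Let $T\in\mathbb R^k$ be an affine function of layers $1,\dots,l$, whose matrix $V$ has norm at most $M$, where $M\ge1$. Let $\theta\ge1$ and $0<\delta\le1$. There are a subset $S$ of layer $l$, a number $M'\ge M$, and a decomposition

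$$T=H\xi+Z$$

with the following properties, where $A$ consists of $S$ and all earlier layers.

- $Z$ is an affine function of $x_A$. Its matrix and $H$ have norm at most $M'$.
- The rows of $H$ satisfy (10), with $M'$ in place of $M$.
- $|S|$ and $M'$ are bounded in terms of $L,\Lambda,k,M,\theta,\delta$.

If the network is non-degenerate, then $M'\le CM$ and $|S|\le k(2\theta M/\delta)^C$.

*Proof.* We have $T-\mathbb ET=V\bar J\xi$, and $V\bar J$ is supported on layers $1,\dots,l$. For a threshold $\tau$ chosen below, let $S$ be any subset of layer $l$ that contains every column of $V\bar J$ in that layer of norm above $\tau$, and none of norm below $\tau/4$. Then

$$|S|\le CkM^2/\tau^2 .$$

Let $K\ge\max(1,\|\Sigma\|)$ be a constant, and run gradient descent for the regression:

$$H_0=V\bar J(I-P_A),\qquad H_{i+1}=H_i\,(I-\Sigma P_A/K). \tag{12}$$

We will take $H=H_m$ for a suitable $m$. The matrix $V\bar J-H_m$ is supported on the columns in $A$, so $Z=T-H_m\xi$ is affine in $x_A$.

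Let $c_i$ be a row of $H_i$. We have $\|c_0\|_4^2\le\|c_0\|_\infty\|c_0\|\le CM\tau$. So (9) gives

$$\|c_m\|_4\le C^{m+1}\sqrt{M\tau}. \tag{13}$$

The residuals $w_i=P_A\Sigma c_i$ satisfy

$$w_{i+1}=(I-P_A\Sigma P_A/K)\,w_i,\qquad c_m=c_0-K^{-1}\sum_{i<m}w_i .$$

*The non-degenerate case.* On vectors supported on $A$, the matrix $I-P_A\Sigma P_A/K$ has norm at most $1-1/C$. So $\|w_m\|\le CMe^{-m/C}$, and summing a geometric series gives $\|H_m\|\le CM$. Take $M'=CM$. The choice $m=\lceil C\log(2M/\delta)\rceil$ gives the first condition in (10). By (13), the choice $\tau=(\delta/2\theta M)^C$ then gives the second.

*The general case.* Let $B=P_A\Sigma^{1/2}$, so that $w_i=B(I-B^{\mathsf T}B/K)^i\,\Sigma^{1/2}c_0$. Let $\mu$ be the spectral measure of $B^{\mathsf T}B/K$ at $\Sigma^{1/2}c_0$, summed over the $k$ rows. It is supported on $[0,1]$ and has mass at most $CkM^2$. Put

$$F(m)=\int\min\big(m\lambda,\,(m\lambda)^{-1}\big)\,d\mu(\lambda).$$

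The bounds $(1-\lambda)^m\le\min(1,1/(m\lambda))$ and $\sum_{i<m}(1-\lambda)^i\le\min(m,1/\lambda)$ give

$$\|w_m\|^2\le KF(m)/m,\qquad \|H_m-H_0\|^2\le mF(m).$$

The sum of $F$ over all powers of two is at most $CkM^2$. So for any integer $R\ge1$, some $m\in\{2^R,\dots,4^R\}$ has $F(m)\le CkM^2/R$. With $M'=C(M+\sqrt{mF(m)})$, we obtain

$$M'\|w_m\|\le CkM^2/R .$$

Choosing $R=\lceil CkM^2/\delta\rceil$ gives the first condition in (10). The resulting upper bounds on $m$ and $M'$ do not depend on $\tau$. We can therefore fix $\tau$ in advance so that (13) gives the second condition. □

With these lemmas we can prove the main theorem.

*Proof of Theorem 3.1.*

**Choosing the neurons.** Start with $T_L=T$ and $\theta_L=\theta$, and work downwards. Suppose that $T_l\in\mathbb R^{k_l}$ is affine in layers $1,\dots,l$. Apply Lemma 3.7 with parameter $2\theta_l$ and

$$\delta_l=\big(\varepsilon/(Ck_l^2\theta_l^2)\big)^2 .$$

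This gives a set $S_l$, a bound $M'_l$, and a decomposition

$$T_l=Y_l+Z_l,\qquad Z_l=B_l\,x_{S_l}+R_l ,$$

where $Y_l$ is a combination of features and $R_l$ is affine in the layers below $l$. Set

$$T_{l-1}=(R_l,\ h_{S_l}),\qquad k_{l-1}=k_l+|S_l|,\qquad \theta_{l-1}=CM'_l\,\theta_l .$$

The matrix of $T_{l-1}$ has norm at most $M_l'+\Lambda$. The final vector $T_0$ is constant. Let $S=\bigcup_lS_l$.

**The model.** Take independent vectors $G_l\sim\mathcal N(0,\operatorname{Cov}Y_l)$. Start with $\tilde T_0=T_0$ and work upwards. Given $\tilde T_{l-1}=(\tilde R_l,\tilde h_l)$, put

$$\tilde x_{S_l}=\psi_{S_l}(\tilde h_l)+\sigma_{S_l}\odot\tilde g_{S_l},\qquad \tilde T_l=G_l+B_l\,\tilde x_{S_l}+\tilde R_l .$$

Unrolling these equations gives a reduced model with $\tilde T=\tilde T_L$. Each non-zero block of $\tilde W$ and $\tilde V$ is a submatrix of some $B_l$.

**The error.** Split $U$ into blocks $U_l$ by layer. Let

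$$X_l=\Big(T_l,\ \sum_{i\le l}U_i\,x_{S_i}\Big),$$

and define $\tilde X_l$ in the same way from the model. Let $X_l'$ be $X_l$ with $Y_l$ replaced by $G_l$.

Apply Lemma 3.6 to $Y_l$ and $(Z_l,\sum_{i\le l}U_ix_{S_i})$, whose total dimension is at most $3k_l$. Together with (3), it gives

$$\Delta_{\theta_l}(X_l,X_l')\le\varepsilon/(2L).$$

The vectors $X_l'$ and $\tilde X_l$ are obtained from $X_{l-1}$ and $\tilde X_{l-1}$ by the same $CM_l'$-Lipschitz map. That map uses noise distributed as $(g_{S_l},G_l)$, which is independent of the earlier layers. So (3) and the triangle inequality give

$$\Delta_{\theta_l}(X_l,\tilde X_l)\le\varepsilon/(2L)+\Delta_{\theta_{l-1}}(X_{l-1},\tilde X_{l-1}).$$

Since $X_0=\tilde X_0$, this proves (5) with $\varepsilon/2$ in place of $\varepsilon$.

**The size.** No bound in Lemma 3.7 involves $N$, which proves part 1. In the non-degenerate case, every $M'_l$ is at most $C$ and every $\theta_l$ is at most $C\theta$. Hence $k_{l-1}\le(2k_l\theta/\varepsilon)^C$. There are $L$ steps, which proves part 2.

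**Approximate statistics.** Suppose that the three statistics are given with error $\alpha$. At the cost of a constant factor in $\alpha$, we may assume that the estimate of $\bar J$ has the correct triangular form and that the estimate of $\operatorname{Cov}(x)$ is positive semidefinite. Run the construction with these estimates, using the threshold $\tau/2$.

At each level, $T_l$ is an exactly specified affine function of $x$. For $\alpha\le Q^{-C}$, the selected set $S_l$ is one allowed in the proof of Lemma 3.7. Compare the computed $\hat Z_l$ and $\hat G_l$ with the exact $Z_l$ and $G_l$ for this same $T_l$ and $S_l$.

By triangularity, $\hat Z_l$ still depends only on $S_l$ and the earlier layers. The iteration (12) has $O(\log Q)$ steps. So $\hat Z_l-Z_l$ is an affine function of $x-\mathbb Ex$ whose matrix and constant term have norm at most $Q^C\alpha$. The covariances of $\hat G_l$ and $G_l$ differ by at most $Q^C\alpha$, so their square roots differ by at most $Q^C\sqrt\alpha$.

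Couple the two Gaussians through these square roots, and interpolate linearly between the two versions of $X'_l$. By (7), they differ by at most $Q^C\sqrt\alpha$ in $\Delta_{\theta_l}$. This is at most $\varepsilon/(2L)$ when $\alpha$ is a sufficiently large power of $1/Q$. Adding these errors to the recursion proves part 3.

**Computing the statistics without sampling.** For part 4, we compute the three statistics to error $\alpha$ in time $\exp(\lambda^C)$, where $\lambda=\log(N/\alpha)$. We may assume that $\lambda$ exceeds a large constant.

We use induction on the depth. The mean of the first $L-1$ layers gives each $\mathbb Eh_j$ to within $1$. After translating $h_j$ and $x_j$, we may therefore assume that $|\mathbb Eh_j|\le1$ and $\psi_j(0)=0$. It follows that $|b_j|\le C\sqrt N$.

For $l=L,\dots,1$, define

$$d_{>l}=\prod_{i>l}d_i,\qquad a_l=\lambda^3d_{>l},\qquad d_l=\lceil C\lambda a_l\rceil .$$

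All of these are at most $\lambda^C$. By [13, Theorem 8.2], Chebyshev interpolation of degree $d$ approximates $\psi_j'$ on $[-a,a]$ with error at most $4\Lambda^2a(1+1/(\Lambda a))^{-d}$. Integrating, we obtain for each $j$ in layer $l$ a polynomial $\pi_j$ of degree at most $d_l$ with

$$|\pi_j-\psi_j|,\ |\pi_j'-\psi_j'|\le e^{-4\lambda}\quad\text{on }[-a_l,a_l].$$

Both $\pi_j$ and $\pi_j'$ are bounded by $C$ on $[-1,1]$, and hence by $(C(1+|z|))^{d_l}$ everywhere.

Replace each $\psi_j$ by $\pi_j$. The entries of $x$, $xx^{\mathsf T}$ and $J$ become polynomials in $g$ of degree at most $\lambda^C$. We expand them into monomials and integrate exactly, in time $\exp(\lambda^C)$.

To bound the error, first suppose that every true pre-activation in each layer $l$ has size at most $a_l/2$. By induction over layers, the polynomial network stays within the intervals of approximation. The three quantities then change by at most $CN(1+\|x\|)e^{-4\lambda}$.

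Otherwise, let $l$ be the first layer where this fails. By Gaussian concentration, this event has probability at most $2Ne^{-a_l^2/C}$. On it, the earlier layers of the two networks agree to within $1$. So in both networks the three quantities are bounded by $(CN(1+\|g\|))^{Cd_ld_{>l}}$. By Cauchy–Schwarz, the event contributes at most

$$\exp\big(C\lambda d_ld_{>l}-a_l^2/C\big)\le\exp\big(Ca_l^2/\lambda-a_l^2/C\big)\le e^{-4\lambda}.$$

Since $\mathbb E\|x\|\le C\sqrt N$, the mean, the covariance and $\bar J$ all have error at most $\alpha$. Part 3 now gives part 4. □

**Remark 3.8** (A power of $\theta$ is necessary)**.** Take $m$ inputs $g_j$, hidden neurons $\cos g_j+g_j'$, and

$$T=m^{-1/2}\sum_j(\cos g_j+g_j').$$

This network is non-degenerate. Suppose that a reduced model with $s\le m/2$ neurons and $\|\tilde V\|\le K$, where $K\ge1$, satisfies (5) with $\theta=2K\sqrt m$ and $\varepsilon=1$.

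The variable $\tilde T-\tilde V\tilde x$ is Gaussian. Taking $U=\tilde V/K$ shows that $\log\mathbb E\exp\big(t\sqrt m\,(T-\tilde Vx_S)\big)$ is within $1$ of a quadratic in $t$ on $[0,1]$.

This function is a sum over the indices $j$. Up to quadratics, each index untouched by $S$ contributes $\log\mathbb Ee^{t\cos g}$, which is not a quadratic. The other indices contribute a quadratic plus at most $(K+1)\sqrt{ms}$ in absolute value. Hence $s=\Omega(m/K^2)=\Omega(\theta^2/K^4)$ for large $m$. In the notation of (4), with $\rho$ and $K$ fixed, this is $\Omega(\log(1/p))$.

## 4 Conclusion

Any bounded linear read-out of a smooth network of fixed depth and bounded operator norm can be modelled by a width-independent number of its own neurons, together with Gaussian noise. When the activations are non-degenerate, that number is polynomial in the dimension of the read-out and in $\log(1/p)$, and the model is determined by the weights and three average statistics. For these networks, the single-direction transitions of [3] are enough to model rare events, provided that the directions are chosen for the question being asked.

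## 5 Discussion

The result has several limitations.

1. We bound the size of the model and the cost of learning it. Computing a probability inside the model no longer depends on the width, but a grid as in [3] costs time exponential in $|S|+k$. We do not claim that this beats $1/p$ samples in the worst case.

2. The exponent $C$ grows quickly with the depth and depends on $\Lambda$ and $\kappa$. Without non-degeneracy, our bound on $|S|$ is a tower of exponentials of height $O(L)$. We do not know the true growth in that case.

3. The sample-free algorithm is quasi-polynomial. Our polynomial-time construction needs the three statistics to be supplied or estimated from samples.

4. The proof uses bounded second derivatives and bounded operator norms. It does not cover ReLU. It also does not cover attention, where one scalar multiplies many coordinates.

5. The model matches distributions for a chosen read-out, and it is not obtained by minimizing the VAE loss. Its connections are regression coefficients, so it need not predict the effect of intervening on a retained neuron. Whether an equally small model can also be faithful under interventions is open.
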